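# Fractional covering with negative entries in k columns: Lower bounds with three variables per constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Khandekar approximate a covering LP with upper bounds on its $m$ variables using $O(m\omega^{-2}\log m+\min\{n,\log\log C\})$ calls to an oracle for the most-violated constraint. We show that the additive term is necessary, and determine how it grows when $k$ known columns may contain negative entries. We consider integer data of magnitude at most $C$, and compare the output with the optimum of the LP whose negative entries are multiplied by $e^\omega$. For fixed $\omega\in(0,1)$, $m\ge2$ and $C$ large enough in terms of $m$ and $\omega$, the worst-case number of calls is $\Theta((k+1)^2\log\log C)$. The lower bound holds for randomized algorithms and for constraints with at most three variables. With $k=m$, such constraints force $\Omega(m^2)$ calls already at polynomial bit length. The upper bound is $O(m\log m+(k+1)^2\log(m\log C))$ for fixed $\omega$, so the term stays additive. We count oracle calls only.

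## 1 Introduction

Lagrangian relaxation solves packing and covering LPs with a number of oracle calls that is nearly linear in the dimension and almost independent of the size of the data. Consider the LP

$$\min\{c^\top x \mid Ax\ge b,\ 0\le x\le u\} \tag{1}$$

with $m$ variables and $n$ rows. The vectors $c,u$ are given, and the rows are accessed as follows:

$$\text{given } x\ge0,\ \text{the oracle returns } (A_j,b_j) \text{ for the first } j \text{ minimizing } A_jx/b_j. \tag{2}$$

For $A\ge0$, Fleischer [1] finds an exactly feasible $e^\omega$-approximation with $O(m\omega^{-2}\log(mC))$ calls, where $C$ measures the range of the data. Garg and Khandekar [2] improve this to

$$O(m\omega^{-2}\log m+\min\{n,\log\log C\}). \tag{3}$$

They regard the dual of (1) as a packing problem with negative entries, and close by noting the lack of a general treatment of such entries. We ask whether the second term of (3) can be removed, and what becomes of it when $A$ itself has negative entries.

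Throughout, all data are integers of absolute value at most $C$, the vectors $b,c,u$ are positive, $B=\log C\ge2$, and $\omega\in(0,1)$. Logarithms are binary, and $[k]=\{1,\dots,k\}$. The algorithm is told a set of $k$ *signed* columns, outside which $A$ is non-negative.

Write $A=A^+-A^-$ for the positive and negative parts. To *tighten* a row is to multiply its negative entries by $e^\omega$. To *loosen* it is to multiply them by $e^{-\omega}$. We assume that the tightened LP is feasible and denote its optimum by $\mathrm{OPT}_\omega$. An *$\omega$-solution* is a feasible point of (1) of cost at most $e^\omega\mathrm{OPT}_\omega$. For $A\ge0$ this is the guarantee of [2]. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

### 1.1 Our contribution and previous work

Our first result is that the additive term of (3) is necessary.

**Theorem 1.** *On instances with two variables, $A\ge0$ and at most $n$ rows, every randomized algorithm that finds a feasible 3-approximation makes at least $\frac16\min\{n-1,\lfloor\log\log C\rfloor-2\}$ calls in the worst case.*

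These instances also satisfy $\max_i c_iu_i/\min_i c_iu_i\le C$, so the theorem holds with $C$ defined as in [2]. Our main lower bound concerns negative entries.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $8\le k\le m$ and $B\ge(k\log(2/\omega))^{c_0}$. Every randomized algorithm for finding an $\omega$-solution makes*

$$\Omega\!\left(k^2\log\frac B\omega\cdot\min\Big\{1,\frac{\log B}{\log^2k}\Big\}\right)$$

*calls on some instance with $k$ signed columns in which each row has one negative entry and at most two positive entries. If rows may have $k$ non-zero entries, the last factor can be dropped. Both bounds hold even for finding any $x\ge0$ at which all loosened rows are positive.*

For fixed $\omega$ and $k=m$, three variables per row thus force $\Omega(m^2)$ calls at polynomial bit length, where (3) gives $O(m\log m)$. Taking $\log(2/\omega)=B^{1/c_0}/8$ and $k=8$ shows why we tighten the benchmark: without a margin, $B^{\Omega(1)}$ calls are needed.

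The next theorem shows that the factor $k^2$ is right, and that two positive entries per row are needed for it when $k=m$.

**Theorem 3.** *A deterministic algorithm finds an $\omega$-solution with*

$$O\big(\omega^{-2}\,(m\log m+(k+1)^2\log(mB/\omega))\big)$$

*calls. If each row has at most one positive entry, $O(m\log(B/\omega))$ calls suffice.*

Together, the theorems give the complexity $\Theta((k+1)^2\log\log C)$ for $m\ge2$, $0\le k\le m$, unrestricted $n$ and $C\ge C_0(m,\omega)$. The implied constants depend only on $\omega$. For $k<8$ the lower bound comes from Theorem 1.

Earlier lower bounds for packing and covering concern non-negative matrices and the dependence on accuracy. Klein and Young [3] treat Dantzig–Wolfe methods, and Diakonikolas and Kornowski [4] treat matrix-vector queries. Dadush, Végh and Zambelli [5] solve oracle LPs exactly, with bounds in terms of a condition number. The centerpoint method of Basu and Oertel [6] can be run on a geometric grid, but then $\log\log C$ is multiplied by $m^2$ whatever $k$ is. Maass and Turán [7] proved a quadratic lower bound for learning halfspaces from counterexamples. Their bound rests on solutions that need high precision, whereas our instances remain hard with a constant relative margin.

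Several of our tools are borrowed. Bisection with decreasing slopes is due to Nemirovski and Yudin [8]. Placing an independent hard problem at each of many candidates appears in Basu et al. [9]. On a logarithmic scale our rows resemble max-atoms [10], and we keep them sparse by path copying [11]. The algorithm combines multiplicative weights [12], a step size in the style of Garg and Könemann [13], and Sinkhorn scaling [14].

## 2 The covering LP with non-negative entries

We prove Theorem 1. Let $h=\min\{n-1,\lfloor\log\log C\rfloor-2\}$, which we may assume is positive. Write $\langle\sigma\rangle$ for the integer with binary expansion $\sigma$. Choose $\sigma\in\{0,1\}^h$ uniformly, and let $\theta_r=8^{\langle\sigma_1\cdots\sigma_{r-1}10\cdots0\rangle}$, where the string has length $h$.

We minimize $x_1+x_2$ with $u=(1,8^{2^h})$. Row $0$ is $x_1\ge1$. For $r\in[h]$, row $r$ is a copy of row $0$ if $\sigma_r=0$, and otherwise it is

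$$x_1+2^{-r}(x_2/\theta_r-x_1)\ge1.$$

All coefficients are non-negative. After clearing denominators they are at most $16^{2^h}\le C$. A feasible point has $x_1=1$, and $x_2\ge8^{\langle\sigma\rangle}$ if $\sigma\neq0$. A 3-approximation therefore costs between $8^{\langle\sigma\rangle}$ and $6\cdot8^{\langle\sigma\rangle}$, and so determines $\sigma$.

We answer queries by revealing the bits of $\sigma$ in order. Let $\sigma_r$ be the next unrevealed bit.

- If $x_2\ge\theta_rx_1/2$ and $\sigma_r=0$, all later thresholds are at most $\theta_r/8$. Every row from $r$ onward then has value at least $x_1$, the value of row $0$.
- If $x_2<\theta_rx_1/2$ and $\sigma_r=1$, row $r$ has value below $(1-2^{-r-1})x_1$. Every later row has at least this value.

In both cases the revealed bits determine the answer. Each new bit thus ends the call with probability at least $1/2$, and $T$ calls reveal at most $2T$ bits in expectation.

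If some bit is unrevealed at the end, the output is correct with conditional probability at most $1/2$. So all $h$ bits are revealed with probability at least $1/3$. Hence $2T\ge h/3$, which proves Theorem 1.

## 3 The hard instance with negative entries

The instance consists of levels. At each level, one of many pairs of variables must be much larger than the others. To exclude a wrong pair, the algorithm has to complete a binary search on the ratio of its two variables. A tree of three-variable rows aggregates the pairs. We reuse the tree's variables by giving them a new digit of their exponent in each stage.

### 3.1 Searching for a ratio

Fix $h\ge1$. Let $Q=\lceil(6/\omega)e^{8\omega2^h}\rceil$, and let $\theta_\sigma=e^{8\omega\langle\sigma\rangle}\le Q$ for $\sigma\in\{0,1\}^h$.

**Lemma 1.** *For each binary string $v$ of length $1$ to $h$ there is a form $g_v(x,y)$ with one positive and one negative integer coefficient, both at most $Q$ in absolute value, such that:*

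*(a) if $|v|<h$ and $x,y\ge0$, one of the loosened forms $g_{v0},g_{v1}$ is at most $-(x+y)$ (here $v$ may be empty);*

*(b) if $v$ is a prefix of $\sigma$, the tightened form $g_v$ is non-negative at $(1,\theta_\sigma)$.*

*Proof.* For $|v|<h$, put $\vartheta=e^{8\omega(\langle v10\cdots0\rangle-1/2)}\ge1$ and

$$\beta=\lceil3/\omega\rceil,\quad\alpha=\lceil\beta\vartheta\rceil,\quad\alpha'=\lceil e^\omega(\alpha+2)\rceil,\quad\beta'=\lceil e^\omega(\beta+2)\rceil.$$

Define $g_{v0}=\alpha x-\beta'y$ and $g_{v1}=\beta y-\alpha'x$. The two loosened forms sum to at most $-2(x+y)$, which gives (a).

Since $\alpha,\beta\ge3/\omega$, we have $\alpha\le e^\omega\beta\vartheta$, $\alpha'\le e^{2\omega}\alpha$ and $\beta'\le e^{2\omega}\beta$. In particular, all four numbers are at most $Q$. If $\sigma$ extends $v1$, then $\theta_\sigma\ge e^{4\omega}\vartheta$, so $\beta\theta_\sigma\ge e^\omega\alpha'$. If $\sigma$ extends $v0$, then $\theta_\sigma\le e^{-4\omega}\vartheta$, so $e^\omega\beta'\theta_\sigma\le\alpha$. This gives (b). ∎

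### 3.2 Levels and stages

Let $d$ be the largest power of two with $4d\le k$. Write $d=p^D$, with $p=2$ for the sparse bound and $p=d$ for the dense bound. We use $d$ pairs of variables $(x_i,y_i)$ and a *pool* of $2d$ further variables. The remaining $m-4d$ columns are zero and are ignored below.

There are $\Sigma\le D$ *stages*, each consisting of $\ell=\lfloor d/(2D)\rfloor\ge1$ consecutive levels. The total number of levels is $J=\Sigma\ell\le d/2$.

Choose distinct indices $\pi_1,\dots,\pi_J\in[d]$ uniformly at random, and let $S_j=[d]\setminus\{\pi_1,\dots,\pi_{j-1}\}$. For each $j\in[J]$ and $i\in S_j$, independently choose a uniform string $\sigma_{j,i}\in\{0,1\}^h$.

**Trees.** Take the complete $p$-ary tree with leaf set $[d]$, and let $T_j$ be the union of the paths from its root to $S_j$. Label leaf $i$ by $x_i$. At the first level of a stage, label the internal nodes by distinct pool variables, using a fixed rule.

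When passing from $T_j$ to $T_{j+1}$ within a stage, give the surviving ancestors of $\pi_j$ the next pool variables not yet used in this stage. All other nodes keep their labels. A stage uses at most $d+\ell D\le2d$ pool variables.

**Ranks.** Each stage assigns a rank to every variable.

- The pair chosen as $\pi_j$ at the $r$th level of the stage has rank $(\ell+2-r)(D+1)$.
- All other pairs have rank $D+1$.
- A pool variable labelling a node of $T_j$ has the largest rank of a leaf of $T_j$ below that node, minus the height of the node.
- Unused pool variables have rank $0$.

This is well defined, because a node keeps its label only while the set of leaves below it is unchanged. Ranks lie between $0$ and $(\ell+1)(D+1)\le2d$. At every level $j$ we have:

**(R)** Each internal node of $T_j$ has a child of higher rank, and the root has higher rank than every pair in $S_j\setminus\{\pi_j\}$.

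Let $E=3d$. Let $e(v)$ be the integer whose $\Sigma$ digits in base $E$, most significant first, are the ranks of the variable $v$ in the successive stages. Let $e_{<a}(v)$ be obtained by zeroing the digits of stages $a,\dots,\Sigma$. It depends only on the choices made before stage $a$. Put

$$R=19pQ^{h+2},\qquad U=R^{E^\Sigma+1},\qquad\Lambda=6UR.$$

**Rows.** Consider level $j$, in stage $a$. Call a variable *idle* if it is neither a label of $T_j$ nor a $y_i$ with $i\in S_j$. Define

$$\hat v=v/(6U)\ \text{ if } v \text{ is idle},\qquad \hat v=v/R^{e_{<a}(v)}\ \text{ otherwise.}$$

Identify the nodes of $T_j$ with their labels, and let $s$ be the root. Level $j$ has the following forms, in this order.

1. *Tree forms:* $\sum_{w\text{ child of }v}\hat w-6p\,\hat v$, for each internal node $v$.
2. *Idle forms:* $\hat s-6\hat v$, for each idle variable $v$.
3. *Search forms:* $\hat s+Q^{h+1-r}g_{\sigma_{j,i}[1..r]}(\hat x_i,\hat y_i)$, for $r\in[h]$ and $i\in S_j$, ordered by $r$ and then by $i$.
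4. *Closing forms:* $\hat s-6\hat x_i$ and $\hat s-6\hat y_i$, for $i\in S_j\setminus\{\pi_j\}$.

Each form $f$ gives the row $W_jf\ge1$, where $W_j=6U\Lambda^{J-j}$. The levels are listed in increasing order. Finally, $c=\mathbf1$ and $u=U\mathbf1$.

All data are integers of absolute value at most $\Lambda^J$. Every row has one negative entry and at most $p$ positive entries.

**Lemma 2.** *The tightened LP is feasible.*

*Proof.* Set $v=R^{1+e(v)}$ for every variable, and then multiply each $y_{\pi_j}$ by $\theta_{\sigma_{j,\pi_j}}\le Q$. All values are at most $U$. We show that every tightened form is at least $1$.

At any level, each non-idle variable has $\hat v\ge R$. Before the multiplication by $\theta$, a higher rank in the current stage means that $\hat v$ is larger by a factor of at least $R$.

Consider a tree form, a closing form, or a search form with $i\ne\pi_j$. By (R), it has a positive term $\hat w$ of higher rank than its negative variable. The tightened negative term has absolute value at most

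$$3\max\{6p,Q^{h+1}\}\cdot Q\hat w/R\le\tfrac{18}{19}\hat w.$$

So the tightened form is at least $\hat w/19\ge1$.

A tightened idle form is at least $R-3$. For $i=\pi_j$, the variables $x_i$ and $y_i$ have the same scaling, so Lemma 1(b) shows that the tightened search forms are at least $\hat s$. ∎

## 4 Simulating the oracle

We reveal the strings $\sigma_{j,i}$ one bit at a time, each from left to right. When a string is complete, we also reveal whether $i=\pi_j$. If so, level $j$ is *finished*, and its remaining bits are revealed without being counted. The first unfinished level is the *current* level. Counted bits always come from the current level.

The *known* rows are all rows of finished levels, together with the following rows of the current level:

- its tree and idle rows;
- its search rows for revealed prefixes;
- its closing rows for complete strings.

Each incomplete string of the current level also has two *pending* rows, namely the two possibilities for its next search row. They share a position in the order of the rows. Given everything revealed, each belongs to the instance with probability $1/2$.

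**Lemma 3.** *Suppose that level $j$ is current, and fix a non-negative point.*

*(a) Some known or pending row has loosened value at most $0$.*

*(b) Every row of the instance that is neither known nor pending is preceded by a known or pending row of no larger value.*

*Proof.* Let $M=\max_v\hat v$, with the scaling of level $j$. We first find a known or pending form of level $j$ whose loosened value is at most $-M$. Take a variable attaining $M$, and recall that $e^{-\omega}>1/3$.

- If it labels an internal node, the loosened tree form of that node is at most $pM-2pM$.
- If it is idle, its loosened idle form is at most $M-2M$.
- If it belongs to a pair $i\in S_j$ with an incomplete string, Lemma 1(a) gives a pending form whose loosened value is at most $M-QM$.
- If it belongs to a pair $i\in S_j$ with a complete string, then $i\ne\pi_j$. Its closing form is known, and has loosened value at most $M-2M$.

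This proves (a). Since loosening only increases values, the corresponding row has value at most $-W_jM$.

Every variable is at most $6UM$. A form of a later level has a single negative coefficient, of absolute value at most $R$. Hence every row of a later level has value at least $-(W_j/\Lambda)\cdot6URM=-W_jM$. This proves (b) for those rows.

The remaining rows belong to incomplete strings of level $j$. Suppose that the next bit of $\sigma_{j,i}$ is the $r$th. By Lemma 1(a), one of its pending forms is at most

$$\hat s-Q^{h+1-r}(\hat x_i+\hat y_i).$$

Its later search forms are at least this value, because the coefficients of each $g_v$ are at most $Q$. So are its closing forms, because $Q\ge6$. ∎

**Answering a call.** Take the first row of minimum value among the known and pending rows. If it is known, it is the oracle's answer, by Lemma 3(b). If it is pending, reveal the corresponding bit. With probability $1/2$ the row belongs to the instance, and then it is the oracle's answer. Otherwise repeat. Once all levels are finished, every row is known.

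Each counted bit ends the call with probability at least $1/2$. A call therefore uses at most two counted bits in expectation.

**Checking the output.** We treat the output similarly. While some level is unfinished, use Lemma 3(a) to pick a known or pending row of loosened value at most $0$. Stop if the row is known. Otherwise reveal its bit, and stop if the row belongs to the instance.

This also uses at most two counted bits in expectation. If all loosened rows are positive at the output, the check must finish every level. Every $\omega$-solution has this property.

**Counting the calls.** After the algorithm ends, continue revealing bits in any fixed order until all levels are finished. Let $X_j$ be the number of strings of level $j$ that are completed by counted bits.

Given the earlier levels, $\pi_j$ is uniform in $S_j$ and independent of the strings. Until level $j$ finishes, all that is revealed about $\pi_j$ is that it differs from the completed indices. Thus $X_j$ is uniform on $\{1,\dots,|S_j|\}$, independently of $X_1,\dots,X_{j-1}$.

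The sum $\sum_jX_j$ is symmetric about its mean, which is at least $Jd/4$. So the sum is at least $Jd/4$ with probability at least $1/2$.

Suppose that the algorithm makes at most $T$ calls. With probability at least $2/3+1/2-1=1/6$, it succeeds and $\sum_jX_j\ge Jd/4$. In that event the calls and the check have used at least $hJd/4$ counted bits. Hence

$$2(T+1)\ge\frac{hJd}{24}\ge\frac{h\,d^2\,\Sigma}{96D}. \tag{4}$$

**Choosing the parameters.** Take

$$h=\lfloor\log(B^{1/4}/\omega)\rfloor,\qquad\Sigma=\min\Big\{D,\Big\lfloor\frac{\log B}{4\log k}\Big\rfloor\Big\}.$$

Since $E\le k$, the bit length of the data is at most

$$J\log\Lambda=O\big(k^{\Sigma}\cdot k^2h\cdot(\omega2^h+\log(2/\omega))\big).$$

If $c_0$ is large enough, then $\Sigma\ge1$ and each of the three factors is $O(B^{1/4})$. The bit length is then $O(B^{3/4})$, and it is at most $B$ because $B\ge8^{c_0}$.

We have $d>k/8$ and $h=\Omega(\log(B/\omega))$. For $p=2$ we have $\Sigma/D=\Omega(\min\{1,\log B/\log^2k\})$, and for $p=d$ we have $\Sigma/D=1$. For large $c_0$ the bound $hJd/24$ in (4) is at least $4$, so the additive constant is harmless. This proves Theorem 2.

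*Remark.* The reduction in [2] needs a dual optimum at which the objective and the left-hand sides of the dual constraints are non-negative. Append the row $v\ge1$ for every variable of our instance. These rows are known from the start, and the proof is unaffected. All primal variables are now positive, so by complementary slackness every dual constraint holds with equality, with right-hand side $1$. The dual objective is positive as well. Thus that condition alone does not imply a bound like (3) for oracle (2).

## 5 Algorithm for k signed columns

The algorithm keeps a weight for each guess of the signed variables. Each guess runs its own multiplicative update on the unsigned variables, and all guesses share the oracle calls. Adding a zero column if necessary, we assume $k<m$.

### 5.1 Guesses and cuts

Let $r=\lceil3/\omega\rceil$ and $\gamma=1+1/r$, so that $\gamma^3\le e^\omega$. Let $x^*$ be an optimal vertex of the LP in which $A^-$ is multiplied by $\gamma^3$. Its cost is at most $\mathrm{OPT}_\omega$. By Cramer's rule, its non-zero coordinates are at least $1/H$, where $H=(m(r+1)^3C)^m$.

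Rescale the variables so that $c=\mathbf1$, and write $x=(y,t)$, where $t$ consists of the signed variables. A *guess* is a vector $z=(1,t,V)$. Each of its last $k+1$ entries is $0$ or a power of $\gamma$ in $[1/H,\gamma^2mC^2]$. The entry $V$, also written $V_z$, is a budget for $\mathbf1^\top y$. The set $Z$ of guesses satisfies

$$\ln|Z|=O((k+1)\log(mB/\omega)).$$

Let $y^\circ=\gamma y^*$. There is a guess $z^\circ=(1,t^\circ,V^\circ)$ with

$$\gamma t^*\le t^\circ\le\gamma^2t^*,\qquad\gamma\mathbf1^\top y^*\le V^\circ\le\gamma^2\mathbf1^\top y^*.$$

**Lemma 4.** *Let $\bar y,\bar t\ge0$ and $\bar z=(1,\bar t,\mathbf1^\top\bar y)$. One oracle call at $x=\min\{(\bar y,\bar t),u\}$ yields non-negative row vectors $a,\alpha,\beta$ with $a\bar y+\alpha\bar z\le\beta\bar z$ and $\beta\bar z>0$. Unless $x$ is an $\omega$-solution, they also satisfy*

$$ay^\circ+\alpha z^\circ\ge\gamma\,\beta z^\circ. \tag{5}$$

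*Proof.* Suppose first that the returned row $j$ is violated. Let $I=\{i:x_i=u_i\}$ and $b'=b_j-\sum_{i\in I}A^+_{ji}u_i$. For $\xi=(y,t)$ and $z=(1,t,V)$, define $a,\alpha,\beta$ by

$$ay+\alpha z=\sum_{i\notin I}A^+_{ji}\xi_i+\max\{-b',0\},\qquad\beta z=A_j^-\xi+\max\{b',0\}.$$

This is possible because $A_j^-$ is supported on $t$. At $\xi=(\bar y,\bar t)$ the first expression is smaller than the second, since $\xi\ge x$ with equality outside $I$. On the other hand,

$$\sum_{i\notin I}A^+_{ji}x_i^*\ge b'+\gamma^3A_j^-x^*.$$

Together with $\gamma x^*\le(y^\circ,t^\circ)\le\gamma^2x^*$, this gives (5) for either sign of $b'$.

Suppose next that $x$ is feasible, and let $\Gamma=\mathbf1^\top\bar y+\mathbf1^\top\bar t>0$. Take $a=0$, $\alpha z=\Gamma$ and $\beta z=V+\mathbf1^\top t$. If $x$ is not an $\omega$-solution, then $\Gamma\ge\mathbf1^\top x>\gamma^3\mathbf1^\top x^*\ge\gamma\beta z^\circ$. ∎

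Put $\kappa=k+1$. The next lemma lets us average guesses of very different magnitudes.

**Lemma 5.** *For every positive probability vector $\mu$ on $Z$ there are numbers $\rho_z\ge0$ with $\sum_z\mu_z\rho_z=1$ such that $\bar z=\sum_z\mu_z\rho_zz$ satisfies*

$$\rho_zz\le2\kappa\bar z\quad\text{and}\quad\rho_zV_z\le2V_{\bar z}\qquad\text{for all }z\in Z.$$

*Proof.* Let $\nu_i=1/2$ for the last coordinate, and $\nu_i=1/(2\kappa)$ for the other $\kappa$ coordinates. Fix $\tau>0$. For a probability vector $\lambda$ on $Z$, put $\bar z=\sum_z\lambda_zz$ and $\|z\|=\sum_i\nu_iz_i/(\bar z_i+\tau)>0$.

The map taking $\lambda$ to the probability vector proportional to $(\mu_z/\|z\|)_z$ is continuous. By Brouwer's theorem it has a fixed point. There $\lambda_z\|z\|=\theta\mu_z$ for some $\theta$, and summing over $z$ gives $\theta\le\sum_i\nu_i=1$. Hence $\nu_i\lambda_zz_i\le\mu_z(\bar z_i+\tau)$.

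Take a limit point of $\lambda$ as $\tau\to0$, and put $\rho_z=\lambda_z/\mu_z$. ∎

### 5.2 The updates

Let $\epsilon=(\gamma-1)/8=\Theta(\omega)$, $\eta=\epsilon/(8\kappa)$ and $K=(2m\ln m)/\epsilon$. The algorithm appears in Figure 1. The index $i$ ranges over the unsigned variables.

> 1. Set $w_z:=1$ and $q^z:=0\in\mathbb R^{m-k}$ for all $z\in Z$.
> 2. Repeat the following for $T=\lfloor K/\epsilon+\ln|Z|/(\eta\epsilon)\rfloor+1$ rounds.
>    - Let $y^z\ge0$ have sum $V_z$, with $y_i^z$ proportional to $\exp(\epsilon q_i^z/(2m))$.
>    - Apply Lemma 5 with $\mu$ proportional to $w$, and put $\bar y=\sum_z\mu_z\rho_zy^z$.
>    - Apply Lemma 4. Scale $(a,\alpha,\beta)$ so that $\beta\bar z+V_{\bar z}\|a\|_\infty/m=1$.
>    - For each $z$, put $G_z=\rho_zay^z$, $P_z=\rho_z\alpha z$, $N_z=\rho_z\beta z$ and $F_z=\rho_zV_z\|a\|_\infty/m$.
>    - Put $L_z=N_z+F_z$ and $g_z=G_z+P_z-N_z-\epsilon L_z$.
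>    - Call $z$ *active* if $g_z\le L_z$. For each active $z$, set $w_z:=w_z(1+\eta g_z)$ and $q^z:=q^z+\rho_zV_za^\top$.
> 3. Output the cheapest feasible point queried.

**Fig. 1.** The algorithm for $k$ signed columns

**Lemma 6.** *The algorithm queries an $\omega$-solution.*

*Proof.* Suppose not, so that (5) holds in every round. By Lemma 5, $L_z\le2\kappa$ and $F_z\le2$. An active guess has $|g_z|\le2L_z$. It follows that $|\eta g_z|\le1/2$ and

$$\ln(1+\eta g_z)\ge\eta g_z-\eta^2g_z^2\ge\eta(g_z-\epsilon L_z). \tag{6}$$

In each round $\sum_z\mu_zL_z=1$, and so $\sum_z\mu_zg_z\le-\epsilon$ by Lemma 4. Inactive guesses have $g_z>0$, so omitting them only lowers this sum. The final total weight is therefore at most $|Z|e^{-\eta\epsilon T}$.

Now let $G,P,N,F$ be the sums of the corresponding quantities for $z^\circ$, over the rounds in which it is active. Let $q$ be the largest final entry of $q^{z^\circ}$. We claim that

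$$q+P\ge\gamma N,\qquad F\le q,\qquad G\ge(1-\epsilon)q-K. \tag{7}$$

The first inequality follows by multiplying (5) by $\rho_{z^\circ}$, summing, and using $\mathbf1^\top y^\circ\le V^\circ$.

The second holds because each update adds at least $mF_{z^\circ}$ to the sum of the entries of $q^{z^\circ}$, and there are at most $m$ entries.

For the third, note that an update adds at most $2m$ to each entry. Since $e^s\le1+(1+\epsilon)s$ for $0\le s\le\epsilon$, the update multiplies $\sum_i\exp(\epsilon q_i^{z^\circ}/(2m))$ by at most $\exp((1+\epsilon)\epsilon G_{z^\circ}/(2m))$. Hence $q\le(1+\epsilon)G+K$, and the claim follows.

By (6) and (7), the final weight of $z^\circ$ satisfies

$$\begin{aligned}
\eta^{-1}\ln w_{z^\circ}&\ge G+P-N-2\epsilon(N+F)\\
&\ge(1-3\epsilon)(q+P)-(1+2\epsilon)N-K\\
&\ge\big((1-3\epsilon)(1+8\epsilon)-(1+2\epsilon)\big)N-K\ \ge\ -K.
\end{aligned}$$

The last step uses $\epsilon\le1/8$. Thus $e^{-\eta K}\le|Z|e^{-\eta\epsilon T}$, contradicting the choice of $T$. ∎

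Each round makes one call, and $T=O(\epsilon^{-2}(m\log m+\kappa\ln|Z|))$. This is the first bound of Theorem 3.

### 5.3 Rows with one positive entry

Here we use the logarithmic change of variables from geometric programming. We also use Grünbaum's theorem [15]: a convex subset of a convex body that omits its centroid has at most a $1-1/e$ fraction of its volume.

We return to the original, unscaled data. Every row has a positive entry, since $b>0$ and the LP is feasible. Maintain a set $I$, initially empty, and a convex set $Y$, initially $[-\ln C,\ln C+1]^m$. Let $\bar\xi$ be the centroid of $Y$. Query the point with $x_i=\min\{e^{\bar\xi_i},u_i\}$ for $i\in I$ and $x_i=0$ otherwise.

- If the returned row is violated and its positive entry is in a column $i\notin I$, add $i$ to $I$.
- If the returned row $j$ is violated and its positive entry is in a column $i\in I$, intersect $Y$ with the set where
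$$\ln\Big(b_j+\sum_{l\in I}A^-_{jl}e^{\xi_l}\Big)\le\ln A_{ji}+\min\{\xi_i,\ln u_i\}.$$
- If $x$ is feasible, record it, and intersect $Y$ with the set where $\sum_{l\in I}c_le^{\xi_l}<c^\top x$.

The first case occurs at most $m$ times. In the other two cases, the new set is convex and omits $\bar\xi$.

Let $x^*$ now be optimal for the tightened LP. Then $x_i^*\ge1/C$ for all $i\in I$. Consider the cube of side $\omega$ with lowest corner $(\ln\max\{x_i^*,1/C\})_i$. It survives every cut of the second kind. It also survives every cut of the third kind until an $\omega$-solution is recorded. Comparing volumes, this happens within $O(m\log(B/\omega))$ calls, and Theorem 3 follows.

## 6 Conclusion

The additive term in the bound of Garg and Khandekar cannot be removed. With $k$ signed columns and fixed $\omega$ it remains additive, and its coefficient for large $C$ is $\Theta((k+1)^2)$, even when each constraint has at most three variables.

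Some gaps remain. For three-variable constraints of polynomial bit length, our lower bound is a factor $\log k$ below the dense one. We have not determined the best dependence on $\omega$, and we do not claim that the term $m\omega^{-2}\log m$ is optimal. Finally, the algorithm of Figure 1 stores a number of guesses exponential in $k$, so it does not give a fast running time for large $k$.
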